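# A Strongly Polynomial Network Simplex Rule That Reads Only Signs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Gamble, Conn and Pulleyblank proved the network simplex and network penalty methods finite under a pivoting rule which never reads the size of a cost or a flow. We show that such sign information suffices for a strongly polynomial bound, provided the rule also selects the entering edge. On a network with $n$ vertices, $m$ edges and finite capacities, our deterministic rule brings the network simplex method to an optimum in $O(nm^3\log m)$ pivots, or $O(m^3\log m)$ if no cycle has cost zero. The penalty method obeys the first bound from any starting basis if its steps stop at the first bound reached. With full steps it makes $O(nm(k+m^2\log m))$ pivots, where $k$ pivots change the set of violated bounds. We do not bound $k$ polynomially.

## 1. Introduction

Let $A$ be the incidence matrix of a connected, loopless directed graph $G$ with $n$ vertices and $m$ edges. We study the problem

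$$\text{(NFP)}\qquad \text{minimize } cx \quad\text{subject to } Ax=b,\quad 0\le x\le u,$$

where the data are real, $\sum_v b_v=0$, and $0<u_j<\infty$ for every edge $j$.

Gamble, Conn and Pulleyblank [8] gave two finiteness theorems for this problem. Their rule MCR, derived from Cunningham's rule [3], makes the Network Simplex method finite from any feasible basis. It also makes their Network Penalty method finite from any basis, feasible or not. MCR leaves the entering edge free, and this freedom permits exponentially many pivots, both nondegenerate [18] and degenerate [4].

Orlin [16] showed that a suitable choice of entering edges gives $O(nm^2\log n)$ pivots. His rule scales the costs and works with their numerical values. Other rules are guided by an optimal solution computed beforehand [13]. MCR does neither: it consults only the tree and the outcomes of comparisons. We call a rule of this kind a *sign rule*; the definition is in Section 2. Closely related classes are studied for general linear programs in [1] and [6].

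Polynomial sign rules are known for special cases, such as the maximum flow rule of Goldfarb and Hao [9]. For (NFP) itself, the best bounds we know for sign rules are the subexponential expected bounds for Random-Facet [11,15] and its variants. Random-Facet is not polynomial even for shortest paths [7].

Our objective is to replace "finite" by "strongly polynomial" without giving the rule any numerical information. We construct a deterministic sign rule with the following properties.

i) The Network Simplex method makes $O(nm^3\log m)$ pivots. If no cycle has cost zero it makes $O(m^3\log m)$, which on sparse networks is the order of Orlin's bound.

ii) The Network Penalty method makes $O(nm(k+m^2\log m))$ pivots from any basis, where $k$ of the pivots change the set of violated bounds. Here $k$ is always finite, and $k\le n-1$ if each step stops at the first bound it reaches.

To our knowledge this is the first polynomial sign rule for (NFP). Unlike MCR, it prescribes the entering edge, as any polynomial rule must to some extent.

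The rule keeps a guess at the unseen data. A short run of improving pivots either ends the algorithm, changes the set of violated bounds, or exposes a linear inequality which refutes the guess. Only $O(m^2\log m)$ guesses can be refuted.

Several ingredients are borrowed. Learning an unknown vector from counterexamples by cutting planes is due to Maass and Turán [14], and we use the inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [17]. Pivoting at a moving root is in the spirit of Orlin's premultipliers [16]. Our first system of labels comes from Goldfarb and Hao [9]. Our second adapts the walk of Borgwardt, De Loera and Finhold [2], which takes no account of costs. Ties are broken by a secondary flow, as in MCR and in the lexicographic method [5].

Section 2 describes the algorithms and defines sign rules. Section 3 shows how a guess is tested, and Section 4 how guesses are chosen. The main theorem is proved in Section 5, and Section 6 discusses its limits.

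We write $h(j)$ and $t(j)$ for the head and tail of edge $j$. A cycle of $G$ need not be directed. Its cost is the sum of the costs of its forward edges minus the sum for its backward edges. Ordered pairs of numbers are added componentwise and compared lexicographically.

## 2. Network Simplex and Penalty Methods

A *basis* $(T,L,U)$ consists of a spanning tree $T$ and a partition of the other edges into $L$ and $U$. Its basic solution $x$ satisfies $Ax=b$, with $x_j=0$ on $L$ and $x_j=u_j$ on $U$. Tree edges may violate their bounds. Given $\alpha>0$, the penalty objective $\Phi_\alpha(x)$ is $cx$ plus $\alpha$ times the sum of the violations.

Let $\Lambda$ be a number exceeding every capacity and every $|x_j|$ in every basic solution. The rule will not need to know it. Each edge has a *current cost* $c'_j$ and a *current range* $[\underline x_j,\overline x_j]$:

$$(c'_j,\ \underline x_j,\ \overline x_j)=\begin{cases}(c_j,\ 0,\ u_j)&\text{if }0\le x_j\le u_j,\\ (c_j-\alpha,\ -\Lambda,\ 0)&\text{if }x_j<0,\\ (c_j+\alpha,\ u_j,\ \Lambda)&\text{if }x_j>u_j.\end{cases}$$

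Let $\bar c'$ be the reduced costs of $c'$ with respect to $T$. An edge $e$ is *eligible* if $e\in L$ and $\bar c'_e<0$, or $e\in U$ and $\bar c'_e>0$. The Network Penalty algorithm [8, §5] repeats the following steps.

1. If no edge is eligible, stop. Otherwise select an eligible edge $e$.

2. Push flow around the fundamental cycle of $e$, moving $x_e$ into its range. A *breakpoint* occurs whenever an edge enters or is about to leave $[0,u_j]$. Each breakpoint raises the slope of $\Phi_\alpha$ by $\alpha$. End the push at the $N$-th breakpoint, where $N=\lceil|\bar c'_e|/\alpha\rceil$. If there are fewer than $N$, stop.

3. The edges having a breakpoint where the push ended are the *candidates*. Select one of them to become nonbasic.

We call these *full steps*. Taking $N=1$ instead gives *short steps*. Short steps never violate a new bound, and from a feasible basis they give exactly the Network Simplex method. With either kind of step, a pivot which changes $x$ strictly decreases $\Phi_\alpha$.

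**Definition:** A *sign rule* makes the selections in Steps 1 and 3 knowing only $G$ and, for the present and earlier iterations, the basis, the set of violated bounds, the set of eligible edges, and the set of candidates.

It is convenient to pass to the standard equivalent transportation problem. Form a bipartite graph $H$ with a *supply node* for each edge $j$ and a *demand node* for each vertex $v$. Their amounts are respectively

$$\overline x_j-\underline x_j\qquad\text{and}\qquad b_v-\sum_{h(j)=v}\underline x_j+\sum_{t(j)=v}\overline x_j .$$

We call the edges of $H$ *links*. Link $(j,h(j))$ has cost $c'_j$ and carries $x_j-\underline x_j$. Link $(j,t(j))$ has cost $0$ and carries $\overline x_j-x_j$. Thus $H$ is a subdivision of $G$, with $m+n$ nodes and $2m$ links.

A basis corresponds to a spanning tree $B$ of $H$. It contains both links of $j$ if $j\in T$, only $(j,t(j))$ if $j\in L$, and only $(j,h(j))$ if $j\in U$. The flows on $B$ are nonnegative. A nonbasic edge is eligible exactly when its missing link has negative reduced cost.

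Suppose a link $(p,q)$ enters, where $p$ is the supply node. Walk along the path in $B$ from $q$ to $p$. The links crossed from supply to demand gain flow, and the others lose flow. Each edge of the fundamental cycle has exactly one losing link.

Collect the unseen data in one vector

$$\delta=(c,\ \alpha,\ b,\ u,\ \Lambda)\in\mathbb R^D,\qquad D=2m+n+1,$$

omitting one component of $b$, since the others determine it. Call a linear form on $\mathbb R^D$ *small* if its coefficients are integers of absolute value at most $D$. We record two facts.

(1) If a pivot does not change the set of violated bounds, it is an ordinary simplex pivot in $H$. Its candidates correspond to the losing links of least flow.

(2) The following are values at $\delta$ of small forms which a sign rule can write down: the current cost of a cycle, the reduced cost of a link, the flow on a link of $B$, and the supply minus the demand of a node set $W$. We denote the last form by $\sigma_W$.

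For (1), a push beyond the first breakpoint moves some edge out of its current range, and so changes the set of violated bounds. The artificial ends $\pm\Lambda$ are never reached. For (2), the coefficients of $\alpha$ and $\Lambda$ are at most $n$ in absolute value, and all other coefficients are $0$ or $\pm1$.

## 3. Testing a Guess

A *guess* is a rational vector $\hat\delta\in\mathbb R^D$. Substituting it for $\delta$, with the present set of violated bounds held fixed, gives guessed costs and amounts on $H$.

**Definition:** A *correction* to $\hat\delta$ is a small form $\varphi$ such that $\varphi(\delta)\ge0\ge\varphi(\hat\delta)$ and these two values are not both zero.

A guess is tested in a *round*, which begins with three preparations.

(a) If some link of $B$ has negative guessed flow, the form giving that flow is a correction. Return it and end the round.

(b) Give the links of $B$ the secondary flows $1,2,4,\dots$. These determine secondary supplies and demands, which stay fixed during the round. Let $\omega_W$ be the secondary supply minus demand of $W$. If $W$ is a nonempty proper set of nodes, then $\omega_W$ is a nonempty signed sum of distinct powers of $2$. Hence $\omega_W\neq0$.

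(c) Solve the transportation problem with the guessed costs and with the pairs (guessed amount, secondary amount). It is feasible by (a), and it is bounded. Let $S$ be an optimal spanning tree and $s\ge0$ its vector of reduced costs. Call a link $g$ *flat* if $s_g=0$. All links of $S$ are flat.

As $B$ changes during the round, we use the following objects.

- The *heights* $z$ satisfy $z_q-z_p=s_{pq}$ for all $(p,q)\in B$. They are determined up to a constant. The guessed reduced cost of a link $(p,q)$ with respect to $B$ is $s_{pq}+z_p-z_q$.
- An *exit* is a demand node incident with a link of $B$ that is not flat.
- The directed graph $\Gamma$ has an arc $p\to q$ for every flat link $(p,q)$, and an arc $q\to p$ for every link $(p,q)$ of $B$.
- Each node $v$ has an integer *label* $\lambda_v$, defined below. Its *key* is the pair $(z_v,\lambda_v)$.

The round repeats the following steps until it ends or the algorithm stops.

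1. If there is no exit, take any eligible link and return the negative of its reduced cost form.

2. If $\Gamma$ is not strongly connected, take a nonempty proper set $W$ which no arc leaves, and return $\sigma_W$.

3. Let $p$ be a node of least key. Let $p\to q$ be an arc of $\Gamma$ with $\lambda_q<\lambda_p$. If the link $(p,q)$ is not eligible, return its reduced cost form.

4. Let $(p,q)$ enter. Select the candidate whose losing link has the least secondary flow. If the set of violated bounds has changed, end the round without a correction.

The labels are needed only when Step 3 is reached. There are two systems, and the choice between them is made once per round.

*Distance labels.* If some link outside $S$ is flat, let $\lambda_v$ be the distance in $\Gamma$ from $v$ to the nearest exit.

*Tree labels.* If the flat links are exactly $S$, root $S$ at a demand node $q_0$. Working up from the leaves, define *finished* nodes as follows. A supply node is finished if all its children are finished. A demand node is finished if each link of $B$ at it is a link of $S$ leading to its parent or to a finished child. Let $\lambda_v$ be the depth of $v$ if $v$ is finished, and minus the depth otherwise.

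**Theorem 1** *A round is well defined and uses only the information available to a sign rule. Every form it returns is a correction. It makes at most $2nm$ pivots, and at most $m+n-1$ if the flat links are exactly $S$.*

**Proof.** Apart from the signs reported by the algorithm, the round computes only with the guess and the secondary flow. The remaining claims are proved in four parts. A pivot which changes the set of violated bounds is the last of its round, so by (1) all earlier pivots are simplex pivots in $H$.

*Part 1. The labels.* We claim that both systems have the following properties.

(L1) No label decreases during the round.

(L2) Every node which is not an exit has an arc of $\Gamma$ to a node of smaller label.

First, (L2) makes Step 3 meaningful. An exit has a neighbor in $B$ of strictly smaller height, so the node $p$ of least key is not an exit. Hence the arc $p\to q$ exists, and it comes from a flat link. Since $\lambda_q<\lambda_p$ and $p$ has least key, we have $z_q>z_p$. The ends of a flat link of $B$ have equal heights, so this link is not in $B$. Therefore $p$ is a supply node, and the guessed reduced cost of $(p,q)$ is $z_p-z_q<0$. In particular, only flat links enter.

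For distance labels, (L2) holds because $\Gamma$ is strongly connected and an exit exists. A pivot creates no exit. The only arc it adds is $q\to p$, and this cannot shorten a distance to the exits because $\lambda_q<\lambda_p$. This gives (L1).

For tree labels, consider a supply node $p$. If it is unfinished, its neighbors in $S$ of smaller label are its unfinished children, and it has at least one. If it is finished, its only such neighbor is its parent. Thus an entering link joins a demand node either to its parent or to a finished child. By induction from the leaves, finished nodes stay finished. This gives (L1).

It remains to check (L2) at demand nodes. An unfinished demand node which is not an exit is joined in $B$ to an unfinished child, whose label is smaller.

For a finished demand node $q$, let $W_q$ consist of $q$ and those descendants joined to it by a path of finished nodes in $S$. By the definition of finished nodes, the only arc of $\Gamma$ which can leave $W_q$ goes from $q$ to its parent. If $q=q_0$, strong connectivity would force every node to be finished, and there would be no exit. So $q\neq q_0$, and we obtain:

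(3) Whenever Step 3 is reached, every finished demand node has a parent and is joined to it in $B$.

The parent has smaller label, and (L2) follows.

*Part 2. The corrections.* In Step 1 all links of $B$ are flat, so all guessed reduced costs are nonnegative. The true reduced cost of the chosen link is negative. In Step 3 the guessed reduced cost is negative and the true one is not. In both cases the returned form is a correction.

For Step 2, note that the pairs (true flow, secondary flow) on $B$ are nonnegative at the start of the round. Step 4 is the lexicographic ratio test, so they remain nonnegative.

Since no arc leaves $W$, every link of $B$ with its demand end in $W$ has its supply end in $W$. Hence $(\sigma_W(\delta),\omega_W)\ge(0,0)$. Likewise every link of $S$ with its supply end in $W$ has its demand end in $W$. Since $S$ is feasible for the problem in (c), we have $(\sigma_W(\hat\delta),\omega_W)\le(0,0)$.

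Thus $\sigma_W(\delta)\ge0\ge\sigma_W(\hat\delta)$. If both values were zero, we would have $\omega_W=0$, contrary to (b).

*Part 3. Entering links are locked in.* We prove the following.

(4) If $g=(p,q)$ enters when $\lambda_p=\ell$, then $g$ does not leave at any later simplex pivot of the round at which $\lambda_q<\ell$.

Let $X$ be the component of $B-g$ containing $p$. We show that, for as long as $\lambda_q<\ell$,

$$(z_v,\lambda_v)\ge(z_q,\ell)\qquad\text{for all }v\in X. \tag{$*$}$$

By (L1), changes of label cannot destroy $(*)$. So in examining a pivot we may hold the labels at their values before it.

Consider any pivot, with entering link $(p',q')$ and leaving link $f$. Let $Y$ be the component of $B-f$ containing $p'$. The new heights are obtained by raising all of $Y$ equally until $z_{p'}=z_{q'}$. Since $p'$ had least key, after the pivot we have

$$(z_v,\lambda_v)\ \ge\ (z_{q'},\lambda_{p'})\ >\ (z_{q'},\lambda_{q'})\qquad\text{for all }v\in Y. \tag{$**$}$$

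At the pivot where $g$ itself enters, $X=Y$, and $(**)$ gives $(*)$.

Now take a later pivot at which $(*)$ holds and $\lambda_q<\ell$. Every node of $X$ has a larger key than $q$, so $p'\notin X$. There are two cases.

i) $q'\notin X$. The cycle avoids $X$ and $g$. Both $X$ and the height differences within $X\cup\{q\}$ are unchanged.

ii) $q'\in X$. The path from $q'$ to $p'$ crosses $g$ from $p$ to $q$. So $g$ is a gaining link and does not leave. If $f$ lies inside $X$, then $X$ shrinks, and its remaining nodes keep their heights relative to $q$. Otherwise $f$ lies between $q$ and $p'$. Then $X\cup\{q\}$ is disjoint from $Y$, and $X$ is replaced by $X\cup Y$. By $(**)$, the new nodes have keys exceeding that of $q'$, which is at least $(z_q,\ell)$.

In both cases $g$ stays and $(*)$ is preserved. This proves (4).

*Part 4. Counting.* With distance labels, (4) and (L1) show that $\lambda_q$ strictly increases between two entries of the same link $(p,q)$. There are $n$ demand nodes and $\Gamma$ is bipartite, so $\lambda_q\in\{0,2,\dots,2n-2\}$. Each of the $2m$ links therefore enters at most $n$ times.

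With tree labels, suppose first that $q$ is the parent of $p$. Then $p$ was finished when the link entered, and $\lambda_q<\ell$ throughout the round. By (4) the link cannot enter again.

Suppose next that $q$ is a child of $p$. Then $\lambda_q<\ell$ while $q$ is unfinished, so the link can leave only once $q$ is finished. If it does leave, then by (3) Step 3 is not reached again. Thus each of the $m+n-1$ links of $S$ enters at most once.

□

## 4. Choosing the Guesses

Let $K$ be the set of points of $[-1,1]^D$ at which all corrections returned so far are nonnegative. It contains $0$ and the nonzero point $\delta/\|\delta\|_\infty$.

The polytope $K$ need not be full-dimensional, since degenerate data satisfy some corrections with equality. Let $d\ge1$ be its dimension. Volumes, ellipsoids and interiors are taken in its linear span. Let $w(K)$ be the largest volume of an ellipsoid contained in $K$. Call an ellipsoid in $K$ *large* if its volume is at least $e^{-1/100}w(K)$.

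We take as our guess the center $\hat\delta$ of a large ellipsoid, chosen so that

(5) every small form which vanishes at $\hat\delta$ vanishes on all of $K$, and hence at $\delta$.

Such a guess can be found in time polynomial in $D$ and the number of corrections. The span of $K$ is found by linear programming. For any fixed $\gamma<1$, an inscribed ellipsoid of volume at least $\gamma\,w(K)$ can be found in polynomial time [12]. Take one with $\gamma=e^{-1/200}$, and shrink it about its center by the factor $1-1/(400D)$. It is still large.

Now translate it by $\sum_i\varepsilon^i a_i$, where $a_1,\dots,a_d$ is a rational basis of the span. A small form which does not vanish on $K$ takes, at the translated center, the value of a nonzero polynomial in $\varepsilon$. The coefficients of this polynomial have polynomial size. So a sufficiently small $\varepsilon>0$ of polynomial size gives (5) and keeps the ellipsoid in $K$.

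We shall use John's theorem [10]. If the unit ball is the largest ellipsoid in a convex body $K\subset\mathbb R^d$, then $K$ lies in the ball of radius $d$. Moreover, there are unit vectors $v_i$, with $v_i\cdot y\le1$ for all $y\in K$, and weights $\beta_i>0$ such that

$$\sum_i\beta_iv_i=0,\qquad \sum_i\beta_iv_iv_i^{\mathsf T}=I .$$

The next statement is a weak form of the inequality underlying [17]. We include a proof.

(6) Every large ellipsoid contains the center of every other in its interior.

After an affine map we may assume that the largest ellipsoid is the unit ball. Let $\{a+My:\|y\|\le1\}$ be large, with $M$ symmetric and positive definite. Put

$$\rho_i=1-a\cdot v_i-\|Mv_i\|\ge0 .$$

Since $\sum\beta_i=d$ and $\|Mv_i\|\ge v_i^{\mathsf T}Mv_i$, we have $0\le\sum\beta_i\rho_i\le d-\operatorname{tr}M$. Also $|a\cdot v_i|\le\rho_i+\|(M-I)v_i\|$. By the Cauchy–Schwarz inequality,

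$$\|a\|^2=\sum_i\beta_i(a\cdot v_i)^2\le\|a\|\,(d-\operatorname{tr}M)+\|a\|\,\|M-I\|_F,$$

where $\|\cdot\|_F$ is the Frobenius norm. If $\mu_1,\dots,\mu_d$ are the eigenvalues of $M$, then

$$\tfrac1{100}\ \ge\ -\ln\det M\ =\ (d-\operatorname{tr}M)+\sum_i(\mu_i-1-\ln\mu_i),$$

and every term on the right is nonnegative. Hence $\mu_i\le3/2$ for all $i$. In that range $\mu-1-\ln\mu\ge\frac29(\mu-1)^2$, so $\|M-I\|_F^2\le0.045$.

It follows that $\|a\|<1/4$, and that the ellipsoid contains the ball of radius $3/4$ about $a$. Two such centers are less than $1/2$ apart, which proves (6).

**Theorem 2** *If the guesses are chosen as above, then at most $O(D^2\log D)$ corrections are returned.*

**Proof.** Put $R=D^{2D}$. By Hadamard's inequality and Cramer's rule, the coordinates of each vertex of $K$ have a common denominator of at most $R$. The origin and $d$ linearly independent vertices span a simplex of volume at least $1/(d!\,R^d)$. John's theorem gives $\operatorname{vol}K\le d^d\,w(K)$. Therefore at all times

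$$w(K)\ge R^{-D-1}.$$

Initially $w(K)\le2^D\le R$.

Let $\varphi$ be a correction, and let $K'=K\cap\{\varphi\ge0\}$. Since $\varphi(\delta)$ and $\varphi(\hat\delta)$ are not both zero, $\varphi$ does not vanish on all of $K$. There are two cases.

i) $K'$ has dimension $d$. Then $\varphi>0$ on the interior of any ellipsoid in $K'$, so that interior does not contain $\hat\delta$. By (6), no such ellipsoid is large in $K$. Hence $w(K')\le e^{-1/100}w(K)$.

ii) $K'$ has dimension $d-i$ with $i\ge1$. Then $K'$ is a face of $K$. Join it to $K$ by a chain of faces, each a facet of the next. Consider consecutive faces $F'\subset F$.

Since $0\in F'$, we have $F'=F\cap\{\psi=0\}$ for some earlier correction $\psi$. Some vertex of $F$ has $\psi\ge1/R$, and so lies at distance at least $1/(RD^{3/2})$ from the span of $F'$. The pyramid over $F'$ with this apex lies in $F$. Thus

$$\operatorname{vol}F'\le RD^{5/2}\operatorname{vol}F\le R^2\operatorname{vol}F.$$

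Consequently $w(K')\le R^{2i}d^d\,w(K)\le R^{3i}w(K)$.

Case ii) occurs at most $D$ times, and multiplies $w$ by at most $R^{3D}$ in total. Case i) therefore occurs at most $100(4D+2)\ln R=O(D^2\log D)$ times.

□

## 5. Sign Pivoting Rule

We can now state the **Sign Pivoting Rule.**

1. Set $K=[-1,1]^D$.

2. Choose a guess from $K$ as in Section 4.

3. Starting at the current basis, perform a round as in Section 3.

4. If the round returned a correction $\varphi$, replace $K$ by $K\cap\{\varphi\ge0\}$. Go to Step 2.

The process ends when the algorithm stops. Notice that $K$ is retained when the set of violated bounds changes. Such a change alters the transportation problem on $H$, but it does not alter $\delta$.

**Theorem 3** *The above rule is a deterministic sign rule, and it computes each selection in time polynomial in $m$. For every instance of (NFP), every $\alpha>0$ and every starting basis, the following hold.*

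*(a) The Network Penalty algorithm with full or short steps is finite. If $k$ of its pivots change the set of violated bounds, it makes $O(nm(k+m^2\log m))$ pivots.*

*(b) If no cycle of $G$ has cost zero under any current cost vector $c'$ occurring in the run, it makes $O(m(k+m^2\log m))$ pivots.*

*(c) With short steps it makes $O(nm^3\log m)$ pivots, and $O(m^3\log m)$ under the hypothesis of (b).*

*In particular, from any feasible basis the Network Simplex method reaches an optimal basis in $O(nm^3\log m)$ pivots, and in $O(m^3\log m)$ pivots if no cycle has cost zero.*

**Proof.** The guesses depend only on the corrections. By Theorem 1, the rule is therefore a sign rule.

Since $D=O(m)$, Theorem 2 shows that there are $O(m^2\log m)$ corrections. Each has small integer coefficients, so every guess has polynomial size and is found in polynomial time. The secondary flows have $O(m)$ bits. The problem in preparation (c) can be solved in polynomial time by adding a sufficiently small rational multiple of the secondary amounts to the guessed amounts. Every round that makes no pivot, apart from the last, returns a correction. Hence only polynomially many rounds occur between two pivots.

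A pivot which changes the set of violated bounds changes $x$, and so strictly decreases $\Phi_\alpha$. No pivot increases $\Phi_\alpha$, and there are finitely many bases. Thus $k$ is finite.

Every round but the last ends with a correction or with one of these $k$ pivots. There are therefore $k+O(m^2\log m)$ rounds. By Theorem 1 each has at most $2nm$ pivots, which proves (a).

For (b), suppose that in some round a link outside $S$ is flat. It closes a cycle of flat links in $H$, and the corresponding cycle of $G$ has guessed cost zero. By (2) and (5) its true current cost is also zero, contrary to the hypothesis. So every round uses tree labels and has at most $m+n-1=O(m)$ pivots.

For (c), at most $n-1$ bounds are violated initially, and short steps violate no others. Hence $k\le n-1$. From a feasible basis we have $k=0$ and $c'=c$, and the algorithm is the Network Simplex method.

□

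If $\alpha>n\max_j|c_j|$, one run with short steps settles (NFP) from any basis. A feasible final basis is optimal.

Suppose instead that the final solution $x$ is infeasible although a feasible flow $x^\circ$ exists. Decompose $x^\circ-x$ into cycles agreeing with it in sign, and take one which contains an edge violating a bound. Every such edge on the cycle moves towards its feasible range, so the cycle has current cost at most $n\max_j|c_j|-\alpha<0$. But it moves nonbasic edges only into their ranges, so some edge is eligible. This is a contradiction. Hence an infeasible final basis shows that (NFP) has no solution.

## 6. Concluding Remarks

Like MCR, the rule can be switched on and off. A correction remains valid whatever pivots are made afterwards, and a round may start at any basis. Another pivoting rule can therefore be run for any number of pivots between two rounds. The Network Simplex method will still stop within $O(m^2\log m)$ completed rounds.

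For the penalty method with full steps, our result falls short of a polynomial bound on the total number of pivots. The proof of Theorem 3 bounds every sequence of consecutive degenerate pivots by $O(nm^3\log m)$, since such pivots do not change the set of violated bounds. However, a full step can violate new bounds, and we have no polynomial bound on how often this happens. One case is covered directly. If the starting basis is feasible and $\alpha\ge n\max_j|c_j|$, then $N=1$ at every pivot, and the bounds of Theorem 3(c) apply to full steps.

We have made no computational experiments. The rule stores polynomially many inequalities and solves auxiliary optimization problems, and we do not propose it as a practical pricing strategy. It would be interesting to know whether a polynomial sign rule can manage with a few counters per edge, and whether the factor $n$ paid for cycles of cost zero can be removed.
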